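# The Gradient Subspace Deflates the Hessian: The Exact Stable Learning Rate of SUMO

Claude

*Autonomous unpublished manuscript*

## Abstract

SUMO orthogonalizes a moment inside the leading rank-$r$ singular subspace of the gradient, and takes a plain gradient step outside it. We ask how large this residual step can be. Existing guarantees tie it to the largest curvature $\lambda_1$. For a least-squares layer, we prove that the exact global stability threshold is $2/\lambda_{r+1}$. This holds for every momentum parameter and refresh period, under bounded gradient noise, and for both exact and Newton–Schulz orthogonalization. The method thus removes the $r$ largest input curvatures from the step-size restriction without estimating them. The larger step reduces the loss in the remaining directions at a rate independent of $\lambda_1,\dots,\lambda_r$, up to a remainder proportional to $r$. For Kronecker-factored curvature with a refresh at every step, we give stability and divergence bounds that match when the input spikes dominate. Finally, the side of the projection matters. On the input side, reusing a subspace for just two steps can lower the threshold by a factor arbitrarily close to $r+1$.

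## 1 Introduction

Low-rank optimizers save memory by keeping their state in a small subspace, usually spanned by the leading singular vectors of a recent gradient [2]. SUMO, introduced by Refael, Smorodinsky, Tirer and Lindenbaum [1], stores one moment in this subspace and orthogonalizes it as Muon does [6]. Its last block also steps along the part of the gradient that lies outside the subspace.

The orthogonalized step has bounded length. The residual step is proportional to the gradient, so it can cause exponential divergence. The convergence proof in [1] leaves this step out of the update. A later analysis that includes it requires its step size to be at most the inverse smoothness constant [5]. For an arbitrary subspace such a restriction is necessary, because the complement runs ordinary gradient descent.

SUMO's subspace, however, reacts to the iterates. An unstable component of the gradient grows until it becomes a leading singular direction, and the next refresh removes it from the residual. This suggests a question.

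> *How much curvature can a rank-$r$ gradient subspace absorb?*

For a least-squares layer, we show that it absorbs exactly the $r$ largest eigenvalues of the input covariance. No spectral gap or initial alignment is needed. A descent lemma cannot prove this, since the loss may rise by a large factor in one step. Our proof uses an energy obtained by subtracting a spectral Huber function of the gradient from a quadratic form. Table 1 summarizes the results.

**Table 1.** Residual step size $\eta$ on a least-squares layer with input eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and refresh period $K$.

| Method | Step size | Status |
|---|---|---|
| Gradient descent | $2/\lambda_1$ | exact threshold |
| Projected Muon with residual [5] | $1/\lambda_1$ | largest step covered |
| SUMO, output side, every $K$ | $2/\lambda_{r+1}$ | exact threshold (Theorem 3.3) |
| SUMO, input side, $K=1$ | $2/\lambda_{r+1}$ | exact, apart from finitely many $\eta$ (Theorem 3.8) |
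| SUMO, input side, even $K$, no momentum | $\dfrac{2+\varepsilon}{(r+1)\lambda_{r+1}}$ | can diverge below this (Theorem 3.9) |

## 2 Related Work

**Subspace optimizers with a residual step.** GaLore [2] discards the residual and can fail to converge under noise [12]. Fira [3] and FRUGAL [4] restore it. The closest analysis is that of Yang et al. [5], whose PMRC method combines projected Muon with a residual step. They prove an $O(T^{-1/4})$ rate for $L$-smooth stochastic problems, assuming that the residual step is at most $1/L$. Their class of losses is much broader than ours. Their analysis does not use how the subspace is chosen, and that choice is the source of the gain proved here.

**Suppressing leading singular values.** Spectra [9] and spectral clipping [10] shrink the largest singular values of the update. Shumaylov et al. [8] delete them in TruncatedSGD, and observe empirically that this improves on SGD. TruncatedSGD is the residual step of SUMO with $K=1$. The idea that such suppression helps stability is therefore not ours. We know of no earlier determination of the resulting threshold.

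**Spectral updates on quadratics.** Gonon et al. [11] study Muon on simple quadratics. Jawanpuria et al. [7] prove linear convergence of momentum-free spectral updates when $\eta g\lambda_1<2$, where $g$ bounds the factor applied to each singular value. An untouched residual forces $g\ge1$, so this condition does not reach beyond $2/\lambda_1$.

**Deflation and self-stabilization.** NewSamp [13], spectral preconditioning [14] and bulk-projected SGD [15] remove the effect of the leading eigenvalues by computing Hessian eigenvectors. Self-stabilization at the edge of stability [16] relies on third derivatives. The mechanism studied here uses no Hessian information and operates on exactly quadratic losses.

## 3 Method and Main Results

All proofs are in Appendix A. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $Y^j$ for column $j$ of $Y$.

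### 3.1 Setting

Let $W\in\mathbb R^{m\times n}$, $1\le r<\min(m,n)$ and $X=W-W_*$. Consider
$$\mathcal L(W)=\tfrac12\langle X,BXC\rangle,\qquad G=\nabla\mathcal L(W)=BXC,$$
where $B$ and $C$ are positive definite, with eigenvalues $b_1\ge\dots\ge b_m$ and $\lambda_1\ge\dots\ge\lambda_n$. This is the one-term case of the reversible-layer model in [1, 2]. A least-squares layer has $B=I$, and $C$ is the second moment of its inputs. By orthogonal equivariance, we take $B$ and $C$ diagonal.

The method observes $\tilde G_t=G_t+\Xi_t$. When $K$ divides $t$, it sets $P_t=Q_tQ_t^\top$, where the columns of $Q_t$ are $r$ leading left singular vectors of $\tilde G_t$. At other times the subspace is unchanged. We call the $K$ steps between refreshes an *epoch*. With $M_{-1}=0$, $\beta\in[0,1)$ and $\eta,\gamma>0$, the update is
$$M_t=P_t\big(\beta M_{t-1}+(1-\beta)\tilde G_t\big),\qquad W_{t+1}=W_t-\eta(I-P_t)\tilde G_t-\gamma O_t. \tag{1}$$
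Given an SVD $Q_t^\top M_t=\sum_{i\le r}\sigma_iu_iv_i^\top$ and a fixed $\omega\in(0,1]$, we allow any
$$O_t=Q_t\sum_{i\le r}\varphi_iu_iv_i^\top,\qquad \omega\,\sigma_i/\|M_t\|\le\varphi_i\le1, \tag{2}$$
with the convention $0/0=0$. Exact orthogonalization is $\varphi_i=1$. After rescaling $\gamma$, (2) also covers Frobenius-normalized Newton–Schulz whenever its polynomial is positive on $(0,1]$ and has positive slope at zero. The noise is any sequence with $\|\Xi_t\|\le\nu\gamma$, where $\nu\ge0$ is fixed.

For $\gamma=\eta$ and $\varphi_i=1$, this is Algorithm 1 of [1] with the exact truncated SVD and no weight decay. The factor $P_t$ in (1) is its moment transformation. Its optional norm-growth limiter is inactive, since $\|O_t\|=\sqrt r$.

**Definition 3.1 (Stability).** SUMO is *stable* if there is a constant $\Gamma=\Gamma(B,C,\eta,r,K,\beta,\omega,\nu)$ such that every run satisfies
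$$\sup_t\|G_t\|\le\Gamma(\|G_0\|+\gamma),\qquad \limsup_{t\to\infty}\|G_t\|\le\Gamma\gamma .$$

A floor of order $\gamma$ is unavoidable, because exact orthogonalization gives $\|W_{t+1}-W_t\|\ge\gamma\sqrt r$.

### 3.2 Theoretical motivation: an energy that survives unstable steps

For a matrix $G$ with leading rank-$r$ left projector $P$, write $T=(I-P)G$. Let $\mathcal S(G)$ be the result of $K$ residual steps $G\leftarrow G-\eta B(I-P)GC$ with $P$ held fixed. When $B=I$,
$$\mathcal S(G)=PG+T(I-\eta C)^K .$$

Suppose $\eta\lambda_{r+1}<2$. The last $n-r$ columns then cannot grow under $\mathcal S$, and by the Eckart–Young theorem their norm bounds $\|T\|$ at each refresh. A bounded residual could still feed the first $r$ columns indefinitely. To exclude this, we use the spectral Huber function
$$h_\tau(G)=\max_{\|Y\|_{\rm op}\le\tau}\Big(\langle Y,G\rangle-\tfrac12\|Y\|^2\Big)=\tfrac12\sum_i\Big(\sigma_i(G)^2-(\sigma_i(G)-\tau)_+^2\Big).$$
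It is convex and $\sqrt n\,\tau$-Lipschitz. Its gradient is $G$ with the singular values clipped at $\tau$.

**Lemma 3.2 (Energy of the residual step).** *Let $B=I$, let $\eta>0$ be arbitrary, and put $a_j=(\eta\lambda_j-1)^K>-1$. Define*
$$\Phi_\tau(G)=\sum_j\frac{\|G^j\|^2}{1+a_j}-h_\tau(G).$$
*If $\sigma_{r+1}(G)\le\tau$, then $\Phi_\tau(\mathcal S(G))\le\Phi_\tau(G)$.*

The first term grows quadratically and the second only linearly. Hence a bound on the residual gives a bound on the whole gradient.

### 3.3 The exact threshold

**Theorem 3.3 (Stability threshold of SUMO).** *Let $B=I$, and fix any $K,\beta,\omega,\nu$.*

*(a) If $\eta\lambda_{r+1}<2$, then SUMO is stable.*

*(b) If $\eta\lambda_{r+1}>2$, then for every $\gamma$ there is a nonempty open set of initial points from which $\|G_t\|$ grows geometrically in every run.*

**Remark 3.4 (The cost of a stale subspace).** The threshold does not depend on $K$, but the transients do. Take $\nu=0$ and $G_0=\operatorname{diag}(1,2,\dots,2,0,\dots)$, with $r$ entries equal to $2$. The $(1,1)$ entry of $G_K$ is then $(1-\eta\lambda_1)^K$. For $\eta>2/\lambda_1$, the constant $\Gamma$ must therefore grow exponentially in $K$.

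**Remark 3.5 (Weight decay).** With decay $W\leftarrow(1-\delta)W$, $0<\delta<1$, boundedness is much easier. Suppose $\eta b_1\lambda_{r+1}<2-\delta$. Up to bounded terms, column $j>r$ of $G_t$ is multiplied by $(1-\delta)I-\eta\lambda_jB(I-P_t)$, a uniform contraction in the $B^{-1}$ norm. These columns are thus bounded. They bound the residual at each refresh, and hence throughout each epoch. Then $G_{t+1}=(1-\delta)G_t+O(1)$. The bound obtained this way blows up as $\delta\to0$, whereas Theorem 3.3 needs no decay.

The larger step speeds up learning in the *bulk* directions $j>r$. Let $\mathcal L_{\rm bulk}=\frac12\sum_{j>r}\lambda_j\|X^j\|^2$.

**Theorem 3.6 (Bulk rate).** *Let $B=I$, $\nu=0$ and $\eta\lambda_{r+1}\le1$. For every $t$,*
$$\mathcal L_{\rm bulk}(W_t)\le 8\sum_{j>r}\lambda_je^{-\eta\lambda_jt/2}\|X_0^j\|^2+r\lambda_{r+1}\big(8\|X_0\|_{\rm op}^2+\gamma^2t^2\big).$$

**Remark 3.7 (Comparison with classical steps).** Suppose $\lambda_{r+1}=\dots=\lambda_n=\lambda<\lambda_1/2$, the columns of $X_0$ are orthonormal, and $\gamma t\le1$. With $\eta=1/\lambda$, the fraction of bulk loss remaining is at most $16e^{-t/2}+18r/(n-r)$. With $\eta\le2/\lambda_1$, recursion (10) below shows that the square root of this fraction is at least $(1-2\lambda/\lambda_1)^t-\sqrt{r/(n-r)}$. For $r\ll n$, a constant-factor reduction takes $O(1)$ steps in the first case and $\Omega(\lambda_1/\lambda)$ in the second.

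### 3.4 Two-sided curvature and the side of the projection

**Theorem 3.8 (Kronecker curvature).** *Let $K=1$, and fix any $\beta$ and $\omega$.*

*(a) If $\eta\min(b_1\lambda_{r+1},\,b_{r+1}\lambda_1)<2$ and $\eta b_i\lambda_j\ne2$ for all $i,j$, then SUMO is stable for every $\nu$.*

*(b) If $\eta\min_{i+j=r+2}b_i\lambda_j>2$, then some noiseless run diverges geometrically.*

The two thresholds coincide when $r=1$ and when either factor is isotropic. They also coincide when $\lambda_r/\lambda_{r+1}\ge b_1/b_{r+1}$, and both then equal $2/(b_1\lambda_{r+1})$.

For a wide layer, SUMO projects on the input side. After transposition, a least-squares layer then has $C=I$, and $B$ is the input covariance. Theorem 3.8 gives the threshold $2/b_{r+1}$ for $K=1$. Unlike on the output side, this threshold does not survive a longer refresh period.

**Theorem 3.9 (A stale input-side subspace loses a factor $r+1$).** *Fix $r\ge1$, an even $K$, and $\Lambda>1$. Use exact orthogonalization with $\beta=\nu=0$. There are pairs $(\lambda,\eta)$ arbitrarily close to*
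$$\Big(\frac1{r+1-r/\Lambda},\ 2\Big)$$
*with the following property. For $B=\operatorname{diag}(\Lambda I_r,\lambda)$, $C=I_{r+1}$ and every $\gamma>0$, some run diverges geometrically.*

In this limit, the harmonic mean of the eigenvalues of $B$ tends to $1$. Divergence therefore occurs near $2$ divided by the harmonic mean. For large $\Lambda$, the product $\eta b_{r+1}$ is arbitrarily close to $2/(r+1)$. The same layer with the same step is stable if $K=1$, or if the projection is moved to the output side. Adding input coordinates with zero error and smaller curvature makes the example strictly wide.

## 4 Discussion

The rank of SUMO is usually viewed as a memory budget. On a least-squares layer it also sets the largest stable learning rate, while momentum and the accuracy of the orthogonalization leave that threshold unchanged. Using the larger range calls for frequent refreshes (Remark 3.4) and favors the output side (Theorem 3.9).

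Our results concern quadratic losses with bounded additive noise, and we report no experiments. Theorem 3.6 bounds the bulk loss and gives no rate for the total loss. We do not treat the boundary case $\eta\lambda_{r+1}=2$. Two thresholds remain undetermined: the one for general Kronecker factors with $r\ge2$, and the one for a stale input-side subspace, where we prove only divergence.

## References

1. Y. Refael, G. Smorodinsky, T. Tirer, O. Lindenbaum. SUMO: Subspace-aware moment-orthogonalization for accelerating memory-efficient LLM training. arXiv:2505.24749.
2. J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.
3. X. Chen et al. Fira: Can we achieve full-rank training of LLMs under low-rank constraint? arXiv:2410.01623.
4. P. Zmushko, A. Beznosikov, M. Takáč, S. Horváth. FRUGAL: Memory-efficient optimization by reducing state overhead for scalable training. ICML, 2025.
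5. S. Yang et al. Memory-efficient subspace optimization with residual correction: From momentum SGD to Muon. arXiv:2610.19844.
6. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
7. P. Jawanpuria, B. Garai, B. Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747.
8. Z. Shumaylov et al. Muon is not that special: Random or inverted spectra work just as well. arXiv:2605.11181.
9. Z. Huang et al. Spectra: Rethinking optimizers for LLMs under spectral anisotropy. arXiv:2602.11185.
10. X. Jiang, A. Semenov, S. Stich. Enhancing LLM training via spectral clipping. arXiv:2603.14315.
11. A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948.
12. Y. He et al. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289.
13. M. Erdogdu, A. Montanari. Convergence rates of sub-sampled Newton methods. NeurIPS, 2015.
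14. N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843.
15. M. Song, K. Ahn, C. Yun. Does SGD really happen in tiny subspaces? ICLR, 2025.
16. A. Damian, E. Nichani, J. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.
17. Z.-P. Jiang, A. Teel, L. Praly. Small-gain theorem for ISS systems and applications. Math. Control Signals Systems, 1994.
18. R. Horn, C. Johnson. *Topics in Matrix Analysis*, §3.3. Cambridge, 1991.
19. G. Szegő. *Orthogonal Polynomials*, §6.7. AMS, 1975.
20. M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*, §5. Springer, 1977.

## Appendix A. Proofs of Section 3

The iteration is invariant under a common rescaling of $(X,M,\Xi,\gamma)$. In A.1–A.3 we therefore set $\gamma=1$. The positive constants $c$ and $\kappa$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameters listed in Definition 3.1. We treat two cases together:

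- **Case I:** $B=I$ and $K$ is arbitrary.
- **Case II:** $K=1$ and $\eta b_i\lambda_j\ne2$ for all $i,j$.

Condition (2) gives $O_t=P_tO_t$, $\|O_t\|_{\rm op}\le1$, and
$$M_t^\top O_t\succeq\omega\frac{M_t^\top M_t}{\|M_t\|},\qquad O_tM_t^\top\succeq\omega\frac{M_tM_t^\top}{\|M_t\|}. \tag{3}$$
Put $T_t=(I-P_t)G_t$ and $E_t=M_t-P_tG_t$, so that $G_t=M_t-E_t+T_t$. From (1),
$$G_{t+1}=G_t-B\big(\eta T_t+\eta(I-P_t)\Xi_t+O_t\big)C, \tag{4}$$
$$E_{t+1}=\beta P_{t+1}(E_t-T_t+G_t-G_{t+1})+(1-\beta)P_{t+1}\Xi_{t+1}.$$
Using $(\beta x+y)^2\le\beta x^2+y^2/(1-\beta)$, we obtain
$$\|E_{t+1}\|\le\beta\|E_t\|+\kappa(\|T_t\|+1),\qquad \|E_{t+1}\|^2\le\beta\|E_t\|^2+\kappa(\|T_t\|^2+1). \tag{5}$$
Since $C$ is diagonal, (5) also holds for each column separately.

### A.1 Energies

If $P$ is a leading left projector of $G$ and $T=(I-P)G$, the SVD gives
$$G^\top T=T^\top T,\qquad GT^\top=TT^\top. \tag{6}$$

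**Proof of Lemma 3.2.** Let $A=\operatorname{diag}(a_j)$. Both terms of $\Phi_\tau$ are invariant under left multiplication by the reflection $2P-I$. We may therefore replace $\mathcal S(G)$ by
$$G'=PG+TA=G+T(A-I).$$
The quadratic term changes by
$$\sum_j\frac{a_j^2-1}{1+a_j}\|T^j\|^2=\langle T,T(A-I)\rangle .$$
Since $\sigma_{r+1}(G)\le\tau$, we have $(I-P)\nabla h_\tau(G)=T$. Convexity gives $h_\tau(G')-h_\tau(G)\ge\langle T,T(A-I)\rangle$. ∎

**Lemma A.1.** *In Cases I and II there is a positive definite quadratic form $q$, and for each $\tau>0$ a $\kappa\tau$-Lipschitz function $\psi_\tau\ge0$ with $\psi_\tau(0)=0$, such that:*

*(i) $\Phi_\tau=q-\psi_\tau$ satisfies $\Phi_\tau(\mathcal S(G))\le\Phi_\tau(G)$ whenever $\|T\|\le\tau$;*

*(ii) $\langle\nabla q(M_t),BO_tC\rangle\ge c\|M_t\|$.*

**Proof.** In Case I, use Lemma 3.2. Property (ii) follows from (3), because $(I+A)^{-1}C\succ0$.

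In Case II, define the possibly indefinite form
$$V(G)=\sum_{i,j}\ell_{ij}\frac{G_{ij}^2}{b_i\lambda_j},\qquad \ell_{ij}=\log\frac{2}{\eta b_i\lambda_j}.$$
The weight $\ell_{ij}$ is a function of $i$ plus a function of $j$. Hence (6) gives $\sum\ell_{ij}G_{ij}T_{ij}=\sum\ell_{ij}T_{ij}^2$, and
$$V(\mathcal S(G))-V(G)=-\eta\sum_{i,j}\ell_{ij}(2-\eta b_i\lambda_j)T_{ij}^2\le-c\|T\|^2. \tag{7}$$

Let $Z=B^{-1/2}GC^{-1/2}$ and $q=\frac12\|Z\|^2+\varepsilon V$. The first term contributes $\langle M_t,O_t\rangle\ge\omega\|M_t\|$ to (ii). Fix $\varepsilon>0$ small enough that $q$ is positive definite and (ii) holds.

Set $\psi_\tau(G)=h_\ell(Z)$, with $\ell$ to be chosen. Then
$$\tfrac12\|Z\|^2-h_\ell(Z)=\operatorname{tr}\phi(N),\qquad N=Z^\top Z,\qquad \phi(x)=\tfrac12(\sqrt x-\ell)_+^2 .$$
The derivative $\phi'$ is $(4\ell^2)^{-1}$-Lipschitz, and $0\le\phi'(x)\le\sqrt x/(2\ell)$.

Let $\Pi$ project onto the row space of $T$, and put $Y=C^{1/2}\Pi$. By (6), $ZY=B^{-1/2}T$. The residual step replaces $Z$ by $Z-\eta B^{1/2}TC^{1/2}$, so it changes $N$ by $JY^\top+YJ^\top$, where
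$$J=-\eta C^{-1/2}T^\top T+\tfrac{\eta^2}{2}C^{1/2}T^\top BT,\qquad\|J\|\le\kappa\|T\|^2 .$$
A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Moreover, $\|\phi'(N)Y\|\le\|ZY\|/(2\ell)$. Thus $\operatorname{tr}\phi(N)$ increases by at most
$$2\langle\phi'(N)Y,J\rangle+\frac{\kappa\|J\|^2}{\ell^2}\le\kappa\Big(\frac\tau\ell+\frac{\tau^2}{\ell^2}\Big)\|T\|^2 .$$
If $\ell$ is a sufficiently large constant multiple of $\tau$, the decrease of $\varepsilon V$ in (7) absorbs this. ∎

### A.2 Stability

We use a small-gain argument in the sense of [17]. The gradient is bounded linearly in terms of the residual, and the residual is bounded sublinearly in terms of the gradient.

**Lemma A.2 (The residual controls the gradient).** *Assume Case I or II, with no further condition on $\eta$. Let $t_0\le t_1$ be refresh times, allowing $t_1=\infty$. Suppose $u\ge1+\|E_{t_0}\|$, and $\|T_t\|\le u$ at all refresh times in $[t_0,t_1)$. Then*
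$$\|G_t\|\le\kappa(\|G_{t_0}\|+u)\qquad(t_0\le t\le t_1).$$
*If $t_1=\infty$, then also $\limsup\|G_t\|\le\kappa u$.*

**Proof.** Within an epoch, (4) gives $\|T_{s+1}\|\le\kappa(\|T_s\|+1)$. Together with (5), this shows that $T_s$, $E_s$ and $G_{s+1}-G_s$ are $O(u)$ on $[t_0,t_1)$.

Take $\tau=u+\nu$ and a refresh time $t\in[t_0,t_1)$. Put $\Delta=\mathcal S(\tilde G_t)-\tilde G_t=O(u)$. Then
$$G_{t+K}=G_t+\Delta+N-\sum_{s=t}^{t+K-1}BO_sC,$$
where $N$ collects the remaining noise. In Case II, $N=0$. In Case I, $N=(I-P_t)N=O(1)$.

By Lemma A.1(i) and the Lipschitz bound on $\psi_\tau$,
$$q(G_t+\Delta)-q(G_t)\le q(\tilde G_t+\Delta)-q(\tilde G_t)+\kappa u\le\psi_\tau(G_{t+K})-\psi_\tau(G_t)+\kappa u .$$
Adding $N$ changes $q$ by $O(u)$. Indeed, in Case I the form $q$ is a weighted sum of squared column norms, and $(I-P_t)(G_t+\Delta)=O(u)$.

Finally, $G_t+\Delta+N=M_s+O(u)$ for each $s$ in the epoch. By Lemma A.1(ii), the orthogonalized steps change $q$ by at most $-c\|G_t\|+\kappa u$. Altogether,
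$$\Phi_\tau(G_{t+K})\le\Phi_\tau(G_t)-c\|G_t\|+\kappa u .$$
We also have $c\|G\|^2-\kappa u^2\le\Phi_\tau(G)\le\kappa\|G\|^2$. So $\Phi_\tau$ falls by at least $u$ per epoch whenever it exceeds a large constant multiple of $u^2$, and it never rises by more than $\kappa u\le\kappa u^2$. Both claims follow at refresh times, and hence at all times. ∎

If $\eta b_1\lambda_{r+1}<2$, let $G^\flat$ be $G$ with its first $r$ columns set to zero. Otherwise, assume Case II and $\eta b_{r+1}\lambda_1<2$, and set the first $r$ rows to zero instead. In both situations $G-G^\flat$ has rank at most $r$. Applying Eckart–Young to $\tilde G_t$ gives
$$\|T_t\|\le\|G_t^\flat\|+2\nu\quad\text{at refresh times.} \tag{8}$$

**Lemma A.3 (Sublinear bound on the bulk).** *If $R\ge1$ bounds $\|G_t\|$ and $\|M_t\|$ on $[t_0,t_1]$, then on this interval*
$$\|G_t^\flat\|^2\le\kappa(1-c/R)^{t-t_0}\big(\|G_{t_0}\|^2+\|M_{t_0}\|^2\big)+\kappa R^{3/2}.$$

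**Proof.** *Columns.* Fix $j>r$ and let $s_t=\langle G_t^j,B^{-1}G_t^j\rangle$. Let $d$ be column $j$ of $\eta T_t+\eta(I-P_t)\Xi_t+O_t$. By (4),
$$s_{t+1}-s_t=-2\lambda_j\langle G^j_t,d\rangle+\lambda_j^2\langle d,Bd\rangle .$$
We have $\langle G_t^j,T_t^j\rangle=\|T_t^j\|^2$, and (3) gives $\langle M_t^j,O_t^j\rangle\ge\omega\|M_t^j\|^2/R$. Therefore
$$s_{t+1}-s_t\le-\eta\lambda_j(2-\eta b_1\lambda_j)\|T_t^j\|^2-\frac cR\|M_t^j\|^2+\kappa\big(\|T_t^j\|+\|E_t^j\|+1\big). \tag{9}$$
Let $F_t=s_t+\varepsilon\|E_t^j\|^2$ for a small constant $\varepsilon$. The columnwise form of (5) and Young's inequality give
$$F_{t+1}-F_t\le-c\big(\|T_t^j\|^2+\|E_t^j\|^2+\|M_t^j\|^2/R\big)+\kappa\le-\frac cRF_t+\kappa .$$
Iterate this inequality and sum over $j>r$.

*Rows.* Let $s_t=\|G_t^\flat C^{-1/2}\|^2$. Since $K=1$, the second identity in (6) applies to $\tilde G_t$ at every step. Thus the inner product of a row of $\tilde G_t$ with the same row of its residual is the squared norm of the latter. The computation leading to (9) now applies to each row $i>r$, using the second inequality in (3). Summing over these rows gives
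$$s_{t+1}-s_t\le-c\|T_t^\flat\|^2-\frac cR\|M_t^\flat\|^2+\kappa(\|E_t\|+1).$$
By (7), $V(G_{t+1})-V(G_t)\le-c\|T_t\|^2+\kappa R$. For small $\varepsilon$, (5) then shows that $U_t=V(G_t)+\varepsilon\|E_t\|^2$ satisfies
$$U_{t+1}-U_t\le-c\|E_t\|^2+\kappa R,\qquad|U_t|\le\kappa R^2 .$$
Put $F_t=s_t+R^{-1/2}U_t$, so that $|F_t-s_t|\le\kappa R^{3/2}$. Young's inequality absorbs $\kappa\|E_t\|$ into $cR^{-1/2}\|E_t\|^2$ at a cost of $\kappa R^{1/2}$. Hence
$$F_{t+1}-F_t\le-\frac cRs_t+\kappa R^{1/2}\le-\frac cRF_t+\kappa R^{1/2}.$$
Iterating proves the claim. ∎

**Proof of Theorems 3.3(a) and 3.8(a).** Fix a refresh time $t_1$ and let $R=1+\nu+\max_{t\le t_1}\|G_t\|$. By (1), $R$ also bounds $\|M_t\|$. Lemma A.3 and (8) allow us to apply Lemma A.2 with $u=\kappa(\|G_0\|+R^{3/4})$. This gives
$$R\le\kappa(\|G_0\|+R^{3/4}),$$
so $R\le\kappa(\|G_0\|+1)$, uniformly in $t_1$.

Now let $R=2+\nu+\limsup\|G_t\|$, which is finite. It bounds $\|G_t\|$ and $\|M_t\|$ for all large $t$. By Lemma A.3 and (8), the residual is eventually at most $\kappa R^{3/4}$ at refresh times, and hence at all times. By (5), the same holds for $E_t$. Lemma A.2 gives $R\le\kappa R^{3/4}$, so $R\le\kappa$. ∎

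### A.3 Divergence above the threshold

**Proof of Theorem 3.3(b).** Let $G^\natural$ consist of the columns with $\eta\lambda_j\le2$, all of which have $j>r+1$. By (4), $\|G_t^\natural\|\le\|G_0^\natural\|+\kappa t$. Write
$$s_p=\sigma_{r+1}(G_{pK}),\qquad D_p=\prod_{i\le r+1}\sigma_i(G_{pK}).$$
We first show that there are constants $\kappa_0$ and $\theta>1$ such that
$$s_p\ge\kappa_0(1+\|G^\natural_{pK}\|)\quad\Longrightarrow\quad D_{p+1}\ge\theta D_p. \tag{$*$}$$

Let $(\tilde\sigma_i,u_i,v_i)$ be the singular triples of $\tilde G=\tilde G_{pK}$. Up to a left reflection, $G_{(p+1)K}=P\tilde G+(I-P)\tilde GA+O(1)$. Its compression to the first $r+1$ left and right singular vectors is
$$\operatorname{diag}(\tilde\sigma_1,\dots,\tilde\sigma_{r+1})\big(J+O(1/\tilde\sigma_{r+1})\big),$$
where $J$ is the identity with its last row replaced by $(v_{r+1}^\top Av_j)_j$.

The part of $v_{r+1}$ on the columns of $G^\natural$ has norm at most $\|\tilde G^\natural\|/\tilde\sigma_{r+1}$. On all other columns, $a_j\ge a$ for some $a>1$. For large $\kappa_0$, it follows that $\det J=v_{r+1}^\top Av_{r+1}\ge(1+a)/2$. The determinant of the compression is at most $D_{p+1}$, and $\prod_{i\le r+1}\tilde\sigma_i\ge(1-\nu/s_p)^{r+1}D_p$. This proves $(*)$.

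Let $G_\circ$ have ones in its first $r+1$ diagonal positions and zeros elsewhere. Consider the open set $\|G_0-SG_\circ\|<\delta S$, with $\delta\le1/2$ and $S\ge2$. Put $\bar s_p=\max_{i\le p}s_i\ge S/2$. Lemma A.2 gives $\|G_{pK}\|\le\kappa_1\bar s_p$, with $\kappa_1$ independent of $S$ and $\delta$.

Suppose the hypothesis of $(*)$ holds at all epochs before $p$. Then
$$s_p(\kappa_1\bar s_p)^r\ge D_p=\max_{i\le p}D_i\ge\bar s_p^{\,r+1},\qquad(\kappa_1\bar s_p)^{r+1}\ge D_p\ge\theta^p(S/2)^{r+1}.$$
Thus $s_p\ge cS\theta^{p/(r+1)}$. For small $\delta$ and large $S$, this exceeds $\kappa_0(1+\delta S+\kappa pK)$ for every $p$. The induction closes, and the growth is geometric. ∎

**Proof of Theorem 3.8(b).** Let $G_0$ be supported on the $r+1$ cells with $i+j=r+2$. If all SVDs are taken along coordinate vectors, then $G_t$, $M_t$ and $O_t$ keep this support. At each step, a smallest entry in magnitude grows by a factor of at least
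$$a=\min_{i+j=r+2}(\eta b_i\lambda_j-1)>1.$$
Every other entry changes by at most $\kappa$.

Let $S_t$ be the sum of the reciprocal magnitudes of these entries. The smallest entry contributes at least $S_t/(r+1)$. When $\kappa S_t<1$,
$$S_{t+1}\le\Big(1-\frac{1-1/a}{r+1}\Big)\frac{S_t}{1-\kappa S_t}.$$
If $S_0$ is small enough, $S_t$ tends to zero geometrically. ∎

### A.4 The bulk rate

**Proof of Theorem 3.6.** Each column satisfies
$$X^j_{t+1}=\big(I-\eta\lambda_j(I-P_t)\big)X_t^j-\gamma O_t^j. \tag{10}$$
For $j>r$, the linear factors are contractions. The terms $\gamma O_s$ therefore contribute at most $\gamma t\sqrt r$ to the bulk columns, in Frobenius norm. The remaining part is $Y^j=F(\eta\lambda_j)X_0^j$, where
$$F(z)=\big(I-z(I-P_{t-1})\big)\cdots\big(I-z(I-P_0)\big).$$

For complex $z$ with $|1-z|\le1$, each factor has $r$ singular values equal to $1$, and the rest equal to $|1-z|$. Horn's inequality [18] states that $\sum_i\sigma_i(A_1\cdots A_k)^2\le\sum_i\prod_l\sigma_i(A_l)^2$. Hence, for any matrix $Z$,
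$$\|F(z)Z\|^2\le r\|Z\|_{\rm op}^2+|1-z|^{2t}\|Z\|^2. \tag{11}$$

For $\delta=2^{-k}\eta\lambda_{r+1}$, $k\ge0$, let $J=\{j>r:\delta/2<\eta\lambda_j\le\delta\}$. Let $C_J$ be the corresponding block of $C$. Cauchy's formula gives
$$Y^J=\frac1{2\pi i}\oint_{|z-3\delta/4|=\delta/2}F(z)\,X_0^J\,(z-\eta C_J)^{-1}\,dz .$$
On this circle, $|1-z|\le1-\delta/4$, and the resolvent has spectral norm at most $4/\delta$. By (11),
$$\|Y^J\|^2\le4\big(r\|X_0\|_{\rm op}^2+e^{-\delta t/2}\|X_0^J\|^2\big).$$
Multiply by $\delta/\eta$, use $\eta\lambda_j\le\delta<2\eta\lambda_j$, and sum over $k$:
$$\sum_{j>r}\lambda_j\|Y^j\|^2\le8r\lambda_{r+1}\|X_0\|_{\rm op}^2+8\sum_{j>r}\lambda_je^{-\eta\lambda_jt/2}\|X_0^j\|^2 .$$
The theorem follows from $\frac12\|x+y\|^2\le\|x\|^2+\|y\|^2$. ∎

### A.5 A stale input-side subspace

**Proof of Theorem 3.9.** We construct an exactly self-similar orbit for $\gamma=0$, and then restore the orthogonalized step. For small $p>0$, put
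$$\rho=1+p,\qquad\alpha=1+p\Lambda,\qquad\mu=\rho^{2/(r+1)},\qquad\eta=1+\rho^{1/K}.$$
Since $K$ is even, $(1-\eta)^K=\rho$.

*Step 1: an equilibrium problem.* We find numbers $y_1,\dots,y_r$ with $1<y_1$, $\mu y_i<y_{i+1}$ and $\mu y_r<\alpha\rho$, such that
$$\frac{\rho^2(y_i-1)^2}{(\alpha\rho-\mu y_i)^2}=\prod_{j\ne i}\frac{\mu y_i-y_j}{y_i-\mu y_j}\qquad(1\le i\le r). \tag{12}$$
We use Stieltjes' electrostatic method [19]. In the variables $x_i=\log y_i$, the inequalities define an open simplex. It is nonempty because $\mu^r<\rho^2<\alpha\rho$. Equations (12) are the critical point equations of $\sum_if(x_i)+\sum_{j<i}g(x_i-x_j)$, where
$$f'(x)=\log\frac{\rho^2(e^x-1)^2}{(\alpha\rho-\mu e^x)^2},\qquad g'(d)=\log\frac{e^d-\mu}{\mu e^d-1}.$$
The singularities of $f'$ and $g'$ are logarithmic, so this function extends continuously to the closed simplex. On a segment from a boundary point to an interior point, each active constraint contributes slope $-\infty$ at the boundary. All other terms have bounded slope. The minimum is therefore interior, and it solves (12).

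*Step 2: a rank-one update that dilates a spectrum.* Let $Y=\operatorname{diag}(y_i)$, and define $z\in\mathbb R^r$ by
$$(\alpha^2-1)z_i^2=(\mu-1)y_i\prod_{j\ne i}\frac{y_i-\mu y_j}{y_i-y_j}>0 .$$
Put $Y^+=Y+(\alpha^2-1)zz^\top$. Its characteristic polynomial agrees with $\prod_j(x-\mu y_j)$ at the $r$ points $x=y_i$. Both polynomials are monic of degree $r$, so they are equal. Hence $Y^+=\mu UYU^\top$ for an orthogonal $U$.

Let $\tilde z=U^\top z$. The matrix $\mu Y-(\alpha^2-1)\tilde z\tilde z^\top$ has eigenvalues $y_j$. Evaluating its characteristic polynomial at $\mu y_i$ and using (12) gives
$$\frac{\tilde z_i^2}{z_i^2}=\mu^{1-r}\prod_{j\neq i}\frac{\mu y_i-y_j}{y_i-\mu y_j}=\frac{\mu^2(y_i-1)^2}{(\alpha\rho-\mu y_i)^2}.$$
We can thus choose the signs of the columns of $U$ so that
$$(Y^+-\alpha\rho I)z=\mu U(Y-I)z. \tag{13}$$

*Step 3: the curvature.* Taking traces gives $\|z\|^2=(\mu-1)\sum_iy_i/(\alpha^2-1)$. As $p\to0$, all $y_i\to1$, so $\|z\|^2\to r/((r+1)\Lambda)$. For small $p$, set
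$$w=1-\|z\|^2>0,\qquad\lambda=\frac{1-\Lambda\|z\|^2}{w}>0,\qquad u=(z,\sqrt w).$$
Then $\|u\|=1$ and $u^\top Bu=1$. The pair $(\lambda,\eta)$ has the limit stated in the theorem.

*Step 4: the self-similar orbit.* Define
$$L=[\,I_r,\ -z/\sqrt w\,],\qquad\Sigma=I+L^\top(Y-I)L,\qquad G_*=\Sigma^{1/2}.$$
Since $Y\succ I$ and $\ker L=\mathbb Ru$, the smallest eigenvalue of $\Sigma$ is $1$. It is simple, with eigenvector $u$. Thus $I-P=uu^\top$, and
$$\mathcal S(G_*)=(I-\eta Buu^\top)^KG_*=(I+pBuu^\top)G_* .$$
Put $\alpha'=1+p\lambda$, so that $\rho=\alpha(1-w)+\alpha'w$. The new Gram matrix is
$$\Sigma^+=\mathcal S(G_*)\mathcal S(G_*)^\top=\Sigma-uu^\top+u'u'^\top,\qquad u'=(\alpha z,\alpha'\sqrt w).$$
Its upper-left block is $Y^+$. Its upper-right block is
$$-\frac{(Y-I)z}{\sqrt w}+(\alpha\alpha'-1)\sqrt w\,z=-\frac{(Y^+-\alpha\rho I)z}{\sqrt w}=-\frac{\mu U(Y-I)z}{\sqrt w},$$
where the last equality is (13).

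Let $\bar U=\operatorname{diag}(U,1)$, which commutes with $B$. We have shown that $\Sigma^+$ and $\mu\bar U\Sigma\bar U^\top$ agree except possibly in the last diagonal entry. Their determinants are $\rho^2\det\Sigma$ and $\mu^{r+1}\det\Sigma$, which are equal. Since $Y^+$ is invertible, the last entries agree too. Therefore, for some orthogonal $V$,
$$\mathcal S(G_*)=\sqrt\mu\,\bar UG_*V^\top .$$

*Step 5: restoring the orthogonalized step.* Let $\mathcal F_\gamma$ be the map of one SUMO epoch, and define
$$\Theta(G,\gamma)=\mu^{-1/2}\big(\bar U^\top\mathcal F_\gamma(G)V,\ \gamma\big).$$
This map fixes $(G_*,0)$, and it is smooth near that point. To see this, note first that $\sigma_r(G_*)>\sigma_{r+1}(G_*)$. Also, the residual steps from $G_*$ leave its action on its $r$ leading right singular vectors unchanged, so the projected gradient has rank $r$ throughout the epoch.

The stable manifold theorem [20] applies to a smooth map at a fixed point, whether or not the map is invertible. It gives a local $C^1$ manifold of points whose orbits stay nearby and converge to the fixed point. This manifold is tangent to the spectral subspace $E^s$ of the derivative for eigenvalues of modulus less than $1$.

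The coordinate $\gamma$ is a left eigenvector of $D\Theta$ with eigenvalue $\mu^{-1/2}<1$. It vanishes on the complementary spectral subspace, so it cannot vanish on $E^s$. The stable manifold therefore contains a point $(G_0,\gamma)$ with $\gamma>0$.

By scaling and orthogonal equivariance, the run from this point satisfies $\mu^{-k/2}\|G_{kK}\|\to\|G_*\|$. It diverges geometrically. Rescaling gives such a run for every $\gamma>0$, including $\gamma=\eta$. ∎
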